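# Shifted Modified Logistic Regression: Approximating SVM at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Vector Machine (SVM) is a limit of Logistic Regression (LR) problems. Zhang, Jin, Yang and Hauptmann (2003) proved this for a modified LR whose sharpness $\gamma_k$ tends to infinity, with error $\ln 2/\gamma_k$ at the $k$th problem. We give each training example an offset and update it by an explicit formula. For every nondecreasing schedule and every data set, the error after $k$ problems is then at most $12/(\sqrt{\gamma_1}+\dots+\sqrt{\gamma_k})^2$. The original schedule $\gamma_k=k$ improves from order $1/k$ to order $1/k^3$, and a fixed $\gamma$ gives order $1/k^2$. The known analysis of accelerated multiplier methods needs a triangle scaling property that fails for the logistic loss, and our proof does without it. We also show that no deterministic choice of offsets from earlier solutions improves the rate by more than a constant factor. The upper bound extends to multiclass SVM.

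## 1. Introduction

LR and SVM are linear classifiers that differ only in their loss functions. The logistic loss is smooth and can be minimized by standard unconstrained methods, while the hinge loss of SVM has a corner. It is therefore natural to ask how well an SVM can be trained by calling an LR solver.

Zhang et al. (2003) answered with a sequence of modified LR problems of increasing sharpness $\gamma_k$. Their Theorems 2 and 3 state that the optimal values and the weight vectors converge to those of SVM. Their proofs bound the objective error by $\ln2/\gamma_k$. The same bound holds for the squared error of the weights multiplied by the regularization coefficient $\lambda$. These bounds do not depend on the data, but high accuracy requires a large $\gamma_k$, which makes the problems ill-conditioned.

The classical remedy is the method of multipliers, which carries information from one problem to the next. For the logistic loss it amounts to giving each example an offset. Its error is $\ln 2/\sum_{j\le k}\gamma_j$, which is, to our knowledge, the best data-independent guarantee previously available for a sequence of such problems.

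Here we determine the best possible rate. Write

$$\Gamma_k=\sqrt{\gamma_1}+\dots+\sqrt{\gamma_k}.$$

Table 1 compares the guarantees. The first two rows are tight up to constants (Proposition 5), so the gain cannot be obtained by a better analysis of the earlier methods.

*Table 1. Worst-case error after $k$ modified LR problems. Here $c>0$ is an absolute constant.*

| Offsets | Nondecreasing schedule | $\gamma_k=k$ | $\gamma_k=1$ |
|---|---|---|---|
| None (Zhang et al., 2003) | $\ln2/\gamma_k$ | $O(1/k)$ | no convergence |
| Method of multipliers | $\ln2/\sum_{j\le k}\gamma_j$ | $O(1/k^2)$ | $O(1/k)$ |
| This paper (Theorems 2, 3) | $12/\Gamma_k^2$ | $27/k^3$ | $12/k^2$ |
| Lower bound (Theorem 4) | $c/\Gamma_k^2$ | $\Omega(1/k^3)$ | $\Omega(1/k^2)$ |

Section 2 fixes notation and discusses earlier work. Section 3 defines the offsets, proves the upper and lower bounds, and states the algorithm. Section 4 treats several classes, and Section 5 closes the paper. The longer calculations are in the Appendix.

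## 2. Reviews and Related Works

### 2.1. Logistic Regression

The data are $n$ augmented vectors $\mathbf x_i=(1,x_{i1},\dots,x_{im})$ with labels $y_i\in\{\pm1\}$, and both labels occur. A classifier is $\mathbf w=(b,\mathbf w^u)$, where the intercept $b$ is not regularized. Its residual on example $i$ is

$$r_i(\mathbf w)=1-y_i\mathbf w^T\mathbf x_i .$$

For $\lambda>0$, sharpness $\gamma>0$ and offsets $\boldsymbol\theta\in\mathbb R^n$, define

$$O_{\gamma,\boldsymbol\theta}(\mathbf w)=\frac1{n\gamma}\sum_{i=1}^n\ln\bigl(1+\exp(\theta_i+\gamma r_i(\mathbf w))\bigr)+\lambda\|\mathbf w^u\|^2. \tag{1}$$

The case $\boldsymbol\theta=\mathbf 0$ is the modified LR of Zhang et al. (2003), who attribute the loss to Zhang and Oles (2001). An offset moves the target margin of an example from $1$ to $1+\theta_i/\gamma$. The function (1) is strictly convex and coercive, so it has a unique minimizer.

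We write $\sigma(t)=1/(1+e^{-t})$ and $\operatorname{logit}=\sigma^{-1}$. With $0\ln0=0$, let $H(p)=-p\ln p-(1-p)\ln(1-p)$ and

$$d(p,q)=p\ln\frac pq-p+q,\qquad \mathrm{KL}(p\|q)=d(p,q)+d(1-p,1-q).$$

Both $d$ and $\mathrm{KL}$ are nonnegative, and

$$\mathrm{KL}(p\|q)=-H(p)-p\operatorname{logit}q-\ln(1-q). \tag{2}$$

### 2.2. SVM

The SVM objective is

$$O_{svm}(\mathbf w)=\frac1n\sum_{i=1}^n\max\{0,r_i(\mathbf w)\}+\lambda\|\mathbf w^u\|^2 .$$

Let $\bar{\mathbf w}$ be a minimizer and $O^*$ the minimum. The part $\bar{\mathbf w}^u$ is unique. For $\boldsymbol\alpha\in[0,1]^n$, the Lagrangian and the dual function are

$$L(\mathbf w,\boldsymbol\alpha)=\frac1n\sum_{i=1}^n\alpha_ir_i(\mathbf w)+\lambda\|\mathbf w^u\|^2,\qquad D(\boldsymbol\alpha)=\inf_{\mathbf w}L(\mathbf w,\boldsymbol\alpha).$$

We have $O_{svm}(\mathbf w)=\max_{\mathbf j\in\{0,1\}^n}L(\mathbf w,\mathbf j)$ and $D(\boldsymbol\alpha)\le L(\bar{\mathbf w},\boldsymbol\alpha)\le O^*$.

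### 2.3. Related Works

Lee and Mangasarian (2001) used the same smooth function for the squared hinge loss, and modified LR is an instance of the smoothing of Nesterov (2005). Li et al. (2023) bound the error along the softplus penalty path. Bach (2020) obtains higher orders in $1/\gamma$ by Richardson extrapolation under a nondegeneracy condition. The constants in these two refinements depend on the problem instance, whereas our bounds are uniform over all data.

Minimizing (1) is a proximal step on $D$ with the divergence KL. Multiplier methods of this kind go back to Eckstein (1993), Chen and Teboulle (1993), and Tseng and Bertsekas (1993). Polyak et al. (2007) applied a related method to SVM. In our notation, the method of multipliers starts from zero offsets and adds $\gamma_kr_i(\hat{\mathbf w}_k)$ to $\theta_i$ after finding the $k$th solution $\hat{\mathbf w}_k$. The usual telescoping argument (see Yan & He, 2020, Lemma 3.2) gives the second row of Table 1 for the averaged solution.

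For quadratic proximal terms, Güler (1992) used the acceleration of Nesterov (1983) to reach order $1/\Gamma_k^2$, and Jang et al. (2023) proved lower bounds in that setting. Applied to SVM, quadratic proximal terms lead to piecewise quadratic losses in place of LR.

The closest work is that of Yan and He (2020). They obtain order $1/\Gamma_k^2$ for the dual objective when the divergence $V$ has the triangle scaling property of Hanzely et al. (2021):

$$V\bigl((1-\tau)a+\tau p,\ (1-\tau)a+\tau q\bigr)\le G\tau^2V(p,q)\quad\text{for all }a,p,q\text{ and }\tau\in[0,1].$$

No finite $G$ works for KL. With $a\to0$, $p=1/2$ and $q=1/4$, the left side has order $\tau$. The failure occurs at the boundary of $[0,1]$, which is where the SVM multipliers of all examples off the margin lie.

Other accelerated Bregman methods rely on a Lipschitz constant of the gradient (Auslender & Teboulle, 2006) or on additional geometric constants (Chen et al., 2026; Scieur, 2026). Aguirre and Ostrovskii (2026) show that entropy-smooth minimization on a high-dimensional simplex cannot be accelerated at all. This does not conflict with our result, because the SVM multipliers range over a product of intervals.

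We keep the averaging framework of Nesterov, Güler, and Yan and He. The new parts are the offset rule, the inequality that replaces triangle scaling, and a lower bound realized by SVM data sets.

## 3. Shifted Modified Logistic Regression

### 3.1. Choosing the Offsets

Fix a schedule $0<\gamma_1\le\gamma_2\le\cdots$. Put $h_0=0$, and let $h_k>h_{k-1}$ be the unique positive root of

$$h_k^3-h_{k-1}^3=\sqrt{\gamma_k}\,h_k^2 .$$

Define

$$\tau_k=\frac{\sqrt{\gamma_k}}{h_k}=1-\frac{h_{k-1}^3}{h_k^3},\qquad \eta_k=\frac{h_{k-1}^2}{h_k^2},\qquad \rho_k=(1-\tau_k)\frac{\gamma_k}{\gamma_{k-1}}\quad(k\ge2\text{ for }\rho_k). \tag{3}$$

Thus $\tau_1=1$, and $0<\tau_k<1$ for $k\ge2$.

Round $k$ uses offsets $\boldsymbol\theta_k$. Let $\hat{\mathbf w}_k$ minimize $O_k=O_{\gamma_k,\boldsymbol\theta_k}$, and set

$$\alpha_{k,i}=\sigma\bigl(\theta_{k,i}+\gamma_kr_i(\hat{\mathbf w}_k)\bigr),\qquad \mathbf v_k=(1-\tau_k)\mathbf v_{k-1}+\tau_k\hat{\mathbf w}_k. \tag{4}$$

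We start from $\alpha_{0,i}=1/2$ and $\mathbf v_0=\mathbf 0$.

The offsets are computed separately for each example, so we drop the index $i$ in their definition. Let

$$p_k^j=(1-\tau_k)\alpha_{k-1}+\tau_kj\quad(j=0,1),\qquad \Delta_k=H(p_k^0)-H(p_k^1).$$

We take $\theta_k=\operatorname{logit}\pi_k$, where $\pi_1=1/2$ and, for $k\ge2$,

$$\begin{aligned}\tilde\theta_k&=\frac{\Delta_k+\rho_k\,(\tau_{k-1}\operatorname{logit}\alpha_{k-1}-\Delta_{k-1})}{\tau_k},\\ \pi_k&=\text{the point of }[p_k^0,p_k^1]\text{ nearest to }\sigma(\tilde\theta_k).\end{aligned} \tag{5}$$

For $k\ge2$ this interval lies inside $(0,1)$, so all offsets are finite. The first problem is the ordinary modified LR.

### 3.2. Convergence

The following inequality takes the place of triangle scaling. Its additive error is at most $\tau_k^3$, however close the multipliers are to $0$ or $1$.

**Proposition 1.** *For $k\ge2$, any values $\alpha_{k-2},\alpha_{k-1}\in(0,1)$, and both $j=0$ and $j=1$, the rule (5) satisfies*

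$$\mathrm{KL}(p_k^j\|\pi_k)\le\rho_k\,\mathrm{KL}(p_{k-1}^j\|\alpha_{k-1})+\tau_k(1-\eta_k)^2 .$$

See the Appendix for the proof.

**Theorem 2.** *For every data set, every $\lambda>0$, every nondecreasing schedule and every $k\ge1$,*

$$O_{svm}(\mathbf v_k)-O^*\le O_{svm}(\mathbf v_k)-D(\boldsymbol\alpha_k)\le\frac4{3h_k^2}\le\frac{12}{\Gamma_k^2}.$$

**Proof.** By (4), $\nabla O_k(\hat{\mathbf w}_k)=\nabla_{\mathbf w}L(\hat{\mathbf w}_k,\boldsymbol\alpha_k)$. This gradient vanishes and $L$ is convex in $\mathbf w$, so

$$\delta_k:=L(\hat{\mathbf w}_k,\boldsymbol\alpha_k)-D(\boldsymbol\alpha_k)$$

is zero. We keep $\delta_k$ in the formulas for use in Section 3.4.

Fix $\mathbf j\in\{0,1\}^n$ and let $\mathbf p_k=(1-\tau_k)\boldsymbol\alpha_{k-1}+\tau_k\mathbf j$. Write $K(\mathbf p\|\mathbf q)=\frac1n\sum_i\mathrm{KL}(p_i\|q_i)$, and define

$$E_k=L(\mathbf v_k,\mathbf j)-D(\boldsymbol\alpha_k)+\frac1{\gamma_k}K(\mathbf p_k\|\boldsymbol\alpha_k).$$

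Since $\gamma_kr_i(\hat{\mathbf w}_k)=\operatorname{logit}\alpha_{k,i}-\operatorname{logit}\pi_{k,i}$, identity (2) gives

$$L(\hat{\mathbf w}_k,\mathbf p_k)-L(\hat{\mathbf w}_k,\boldsymbol\alpha_k)=\frac{K(\mathbf p_k\|\boldsymbol\pi_k)-K(\mathbf p_k\|\boldsymbol\alpha_k)-K(\boldsymbol\alpha_k\|\boldsymbol\pi_k)}{\gamma_k}. \tag{6}$$

For $k=1$ we have $\mathbf p_1=\mathbf j$ and $\mathbf v_1=\hat{\mathbf w}_1$, so $E_1\le\ln2/\gamma_1+\delta_1$.

Now let $k\ge2$. The Lagrangian is convex in its first argument and affine in its second. Therefore

$$\begin{aligned}L(\mathbf v_k,\mathbf j)&\le(1-\tau_k)\bigl[L(\mathbf v_{k-1},\mathbf j)-L(\hat{\mathbf w}_k,\boldsymbol\alpha_{k-1})\bigr]+L(\hat{\mathbf w}_k,\mathbf p_k)\\&\le(1-\tau_k)\bigl[L(\mathbf v_{k-1},\mathbf j)-D(\boldsymbol\alpha_{k-1})\bigr]+L(\hat{\mathbf w}_k,\mathbf p_k).\end{aligned}$$

Insert (6), drop its last term, and apply Proposition 1 to each example:

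$$\begin{aligned}E_k&\le(1-\tau_k)E_{k-1}+\frac{K(\mathbf p_k\|\boldsymbol\pi_k)-\rho_kK(\mathbf p_{k-1}\|\boldsymbol\alpha_{k-1})}{\gamma_k}+\delta_k\\&\le(1-\tau_k)E_{k-1}+\frac{\tau_k(1-\eta_k)^2}{\gamma_k}+\delta_k .\end{aligned}$$

The last bound also holds for $k=1$ with $E_0=0$, because $\tau_1=1$ and $\eta_1=0$.

Put $s=h_{k-1}/h_k$. By (3),

$$h_k^3\,\frac{\tau_k(1-\eta_k)^2}{\gamma_k}=h_k\frac{(1-s^2)^2}{1-s^3}=(h_k-h_{k-1})\frac{(1+s)^2}{1+s+s^2}\le\frac43(h_k-h_{k-1}).$$

Multiplying the recursion by $h_k^3$ thus gives

$$h_k^3E_k\le h_{k-1}^3E_{k-1}+\tfrac43(h_k-h_{k-1})+h_k^3\delta_k.$$

Sum over the rounds, use $K\ge0$, and maximize over $\mathbf j$. The result is

$$O_{svm}(\mathbf v_k)-D(\boldsymbol\alpha_k)\le\frac4{3h_k^2}+\frac1{h_k^3}\sum_{t=1}^kh_t^3\delta_t. \tag{7}$$

Finally, $\sqrt{\gamma_k}=h_k(1-s^3)\le3(h_k-h_{k-1})$, so $h_k\ge\Gamma_k/3$. ∎

The weight vectors of the LR solutions converge at the corresponding rate without averaging.

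**Theorem 3.** *Under the same conditions,*

$$\lambda\|\hat{\mathbf w}_k^u-\bar{\mathbf w}^u\|^2+\bigl(O_{svm}(\mathbf v_k)-O^*\bigr)\le\frac{12}{\Gamma_k^2}.$$

**Proof.** The function $L(\cdot,\boldsymbol\alpha_k)$ is $\lambda\|\mathbf w^u\|^2$ plus an affine function, and $\hat{\mathbf w}_k$ minimizes it. Hence

$$O^*\ge L(\bar{\mathbf w},\boldsymbol\alpha_k)=D(\boldsymbol\alpha_k)+\lambda\|\bar{\mathbf w}^u-\hat{\mathbf w}_k^u\|^2 .$$

Combine this with the bound on the duality gap in Theorem 2. ∎

For $\gamma_k=k$ we have $\Gamma_k\ge\frac23k^{3/2}$, and the bound is at most $27/k^3$. For a constant $\gamma$ it is $12/(\gamma k^2)$.

### 3.3. Optimality

A *$k$-round method* knows $n$, $m$, $\lambda$ and the labels, and learns about the features only through the LR solver. In round $t$ it chooses any offsets and any sharpness in $(0,\gamma_t]$. It receives the exact minimizer of (1) together with all $n$ residuals. After $k$ rounds it outputs a classifier $\tilde{\mathbf w}$. Its choices and its output may be arbitrary deterministic functions of the earlier answers. All the methods in Table 1 are of this form.

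**Theorem 4.** *Let $\lambda>0$, let $\gamma_1,\dots,\gamma_k>0$ satisfy $\Gamma_k\ge1$, and put $c=1/(2\cdot10^5)$. For every $k$-round method there is a data set with $n=6(k+3)^3$ and $m=k+2$ on which both*

$$O_{svm}(\tilde{\mathbf w})-O^*\ge\frac c{\Gamma_k^2}\qquad\text{and}\qquad\lambda\|\tilde{\mathbf w}^u-\bar{\mathbf w}^u\|^2\ge\frac c{\Gamma_k^2}.$$

The proof, in the Appendix, follows the resisting oracle idea of Nemirovski and Yudin (1983). In each round we add one feature that leaves all earlier answers exactly valid.

The earlier methods already miss this rate on four examples.

**Proposition 5.** *Let $\lambda>0$ and $T=\gamma_1+\dots+\gamma_k\ge1$. There is a data set with $n=4$ and $m=2$ on which every convex combination $\mathbf w$ of the first $k$ solutions of the method of multipliers satisfies*

$$O_{svm}(\mathbf w)-O^*\ge\lambda\|\mathbf w^u-\bar{\mathbf w}^u\|^2\ge\frac1{512\,T}.$$

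This is also proved in the Appendix. The case $k=1$ is modified LR without offsets.

### 3.4. SMLR Algorithm

The construction gives the following algorithm, which we call Shifted Modified LR (SMLR).

**Algorithm 1: SMLR**

1. Set $h_0=0$, $\alpha_{0,i}=1/2$, $\mathbf v_0=\mathbf 0$ and $\boldsymbol\theta_1=\mathbf 0$.
2. For $k=1,2,\dots$:
   - (a) Compute $h_k$ and $\tau_k$. If $k\ge2$, compute $\boldsymbol\theta_k$ from (5).
   - (b) Minimize $O_k$ with an LR solver, such as Conjugate Gradient.
   - (c) Update $\boldsymbol\alpha_k$ and $\mathbf v_k$ by (4).
   - (d) Return $\mathbf v_k$ if $O_{svm}(\mathbf v_k)-D(\boldsymbol\alpha_k)$ is small enough.

Given the residuals, steps (a) and (c) take $O(n+m)$ scalar operations. The second derivative of each loss term with respect to its residual is at most $\gamma_k/4$, whatever the offset. With a constant schedule, this curvature bound does not grow with the requested accuracy.

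Step (b) need not be exact. Let $\hat{\mathbf w}_k$ be any point whose intercept is optimal for its weights, which is a one-dimensional condition, and define $\boldsymbol\alpha_k$ by (4). Then $L(\cdot,\boldsymbol\alpha_k)$ does not depend on $b$, and

$$\delta_k=\frac{\|\nabla O_k(\hat{\mathbf w}_k)\|^2}{4\lambda}.$$

The derivation of (7) did not use $\delta_k=0$. So if each round stops when $\delta_k\le(h_k-h_{k-1})/h_k^3$, the duality gap is at most $7/(3h_k^2)\le21/\Gamma_k^2$.

## 4. Multiclass Version

Suppose there are $C$ classes, each present in the data. Let $\mathbf W=(\mathbf w_1,\dots,\mathbf w_C)$, with regularizer $\lambda\|\mathbf W^u\|^2=\lambda\sum_c\|\mathbf w_c^u\|^2$.

Zhang et al. (2003) consider the SVM of Weston and Watkins (1999). Its loss is

$$\frac1n\sum_i\sum_{c\ne y_i}\max\{0,r_{ic}\},\qquad r_{ic}=2-(\mathbf w_{y_i}-\mathbf w_c)^T\mathbf x_i .$$

We smooth each hinge as in (1) and give it its own offset by (5).

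We can also treat the SVM of Crammer and Singer (2001). Its loss is

$$\frac1n\sum_i\max_cr_{ic},\qquad r_{ic}=1[c\ne y_i]-(\mathbf w_{y_i}-\mathbf w_c)^T\mathbf x_i .$$

Here round $k$ is a multinomial LR with loss $\frac1{n\gamma_k}\sum_i\ln\sum_c\pi_{k,ic}e^{\gamma_kr_{ic}}$. For each example, $\alpha_k$ is the probability vector proportional to $(\pi_{k,c}e^{\gamma_kr_c})_c$ at the solution, and $\pi_1$ is uniform. Let $e_c$ be the $c$th unit vector, and let $\mathrm{KL}(p\|q)=\sum_cd(p_c,q_c)$. Put $p_k^c=(1-\tau_k)\alpha_{k-1}+\tau_ke_c$ and, for $k\ge2$,

$$F_c(\pi)=\mathrm{KL}(p_k^c\|\pi)-\rho_k\mathrm{KL}(p_{k-1}^c\|\alpha_{k-1}).$$

For a probability vector $\mu$ write $p^\mu=\sum_c\mu_cp_k^c$. We take $\pi_k=p^\mu$, where $\mu$ maximizes the concave function $\Phi(\mu)=\sum_c\mu_cF_c(p^\mu)$.

In both models let $\hat{\mathbf W}_k$ be a minimizer in round $k$, and let $\mathbf V_k$ be the average defined as in (4).

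**Theorem 6.** *In either model, let $O_{m\text{-}svm}$ be the SVM objective and $\bar{\mathbf W}$ a minimizer. For every nondecreasing schedule,*

$$\lambda\|\hat{\mathbf W}_k^u-\bar{\mathbf W}^u\|^2+O_{m\text{-}svm}(\mathbf V_k)-O_{m\text{-}svm}(\bar{\mathbf W})\le\frac{12(C-1)}{\Gamma_k^2}.$$

**Proof.** All the objectives are invariant under a common shift of the intercepts. They are coercive when the intercepts sum to zero, so minimizers exist. The proofs of Theorems 2 and 3 do not use uniqueness.

In the first model, $L$ and $K$ have $n(C-1)$ terms of weight $1/n$. The additive errors in the recursion for $E_k$ are multiplied by $C-1$, and nothing else changes.

In the second model, take $L=\frac1n\sum_{i,c}\alpha_{ic}r_{ic}+\lambda\|\mathbf W^u\|^2$, and let $\mathbf j$ assign one unit vector to each example. Identity (6) still holds, since the normalizing constant of $\alpha_k$ cancels against $\sum_c(p_c-\alpha_c)=0$. The first round gives $E_1\le\ln C/\gamma_1\le(C-1)/\gamma_1$.

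It remains to replace Proposition 1. For fixed $\mu$, the function $\sum_c\mu_cF_c(\pi)$ equals $\mathrm{KL}(p^\mu\|\pi)$ plus a constant. It is therefore stationary on the simplex at the interior point $\pi=p^\mu$. So the derivative of $\Phi$ in the direction $e_c-\mu$ is $F_c(p^\mu)-\Phi(\mu)$. At a maximizer this gives $\max_cF_c(\pi_k)\le\Phi(\mu)$.

Now draw a class from $\mu$ and apply Lemma 7 of the Appendix to each coordinate $c$, with $U$ the indicator that class $c$ is drawn. The parameters $\tau,\tau',\rho,\eta$ are those in the proof of Proposition 1. Summing over $c$ gives

$$\Phi(\mu)\le\sum_c(1-\mu_c)\,\tau_k(1-\eta_k)^2=(C-1)\,\tau_k(1-\eta_k)^2 .$$

The proofs of Theorems 2 and 3 then apply with the extra factor $C-1$. ∎

## 5. Concluding Remarks

With suitable offsets, $k$ modified LR problems approximate SVM to within $12/\Gamma_k^2$, and the sharpness need not tend to infinity. The bound is free of the sample size, the dimension, the scale of the features and the regularization coefficient, and it needs no nondegeneracy assumption. In the binary case it is optimal up to a constant among deterministic methods, for every nondecreasing schedule with $\Gamma_k\ge1$.

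These results count LR problems. We make no claim about total running time against specialized SVM solvers. The best constant, a lower bound for randomized methods, and the best dependence on the number of classes are not settled here.

## Appendix

### Proof of Proposition 1

We first prove an inequality for $d$, and then apply it to the two halves of KL.

**Lemma 7.** *Let $a\ge0$, $q>0$, $\tau>0$, $0<\tau'<1$ and $\rho\ge1-\tau'$. Suppose that $\eta:=\sqrt{\rho(1-\tau')}\,\tau/\tau'\le1$, and put $q'=(1-\tau')q$. If $U\in\{0,1\}$ is random with mean $\mu$, then*

$$\mathbb E\,d(q'+\tau'U,\ q'+\tau'\mu)\le\rho\,\mathbb E\,d(a+\tau U,\ q)+(1-\mu)\,\tau'(1-\eta)^2 .$$

**Proof.** The left side vanishes if $\mu\in\{0,1\}$, so let $0<\mu<1$ and $\bar\mu=1-\mu$. For $x>0$ and $h\ge0$ define

$$B(x,h)=\frac\mu{\bar\mu}\,d(x+\bar\mu h,\ x)=\mu\bar\mu h^2\int_0^1\frac{1-t}{x+t\bar\mu h}\,dt .$$

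The second expression is Taylor's formula with integral remainder.

*First, $\mathbb E\,d(a+\tau U,q)\ge B(q,\tau)$.* For every real $Z$ and $p\ge0$ we have $d(p,q)\ge pZ-q(e^Z-1)$. Take $s=\ln(1+\bar\mu\tau/q)$ and $Z=s(U-\mu)/\bar\mu$. Then

$$Z\le s,\qquad\mathbb EZ=0,\qquad\mathbb E[UZ]=\mu s,\qquad\mathbb EZ^2=s^2\mu/\bar\mu.$$

The function $(e^z-1-z)/z^2$ is increasing, so $\mathbb E(e^Z-1)\le(\mu/\bar\mu)(e^s-1-s)$, as in Bennett (1962). Thus

$$\mathbb E\,d(a+\tau U,q)\ge\tau\mu s-\frac{q\mu}{\bar\mu}(e^s-1-s)=\frac\mu{\bar\mu}\bigl[(q+\bar\mu\tau)s-\bar\mu\tau\bigr]=B(q,\tau).$$

*Second, $\rho B(q,\tau)\ge\eta^2B(q',\tau')$.* From $\rho\ge1-\tau'$ we get $(1-\tau')\tau\le\eta\tau'\le\tau'$. Multiplying numerator and denominator by $1-\tau'$ gives

$$\rho B(q,\tau)=\mu\bar\mu\,\eta^2\tau'^2\int_0^1\frac{1-t}{q'+t\bar\mu(1-\tau')\tau}\,dt\ge\eta^2B(q',\tau').$$

*Third, we compare the left side of the lemma with $\eta^2B(q',\tau')$.* Let $J(h)=\mathbb E\,d(q'+hU,\ q'+h\mu)$. Then $J(0)=B(q',0)=0$, and

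$$J'(h)=\mu\ln\frac{q'+h}{q'+\mu h},\qquad\partial_hB(q',h)=\mu\ln\frac{q'+\bar\mu h}{q'} .$$

For $x,h>0$, the Cauchy–Schwarz inequality gives $\frac1{x+\mu h}\le\frac{\eta^2}x+\frac{(1-\eta)^2}{\mu h}$. Hence

$$J'(h)-\eta^2\partial_hB(q',h)=\mu\int_{q'}^{q'+\bar\mu h}\Bigl(\frac1{x+\mu h}-\frac{\eta^2}x\Bigr)dx\le\bar\mu(1-\eta)^2 .$$

Integrating, $J(\tau')\le\eta^2B(q',\tau')+\bar\mu\tau'(1-\eta)^2$. The three bounds together prove the lemma. ∎

To prove the proposition, put

$$F_j=\mathrm{KL}(p_k^j\|\pi_k)-\rho_k\mathrm{KL}(p_{k-1}^j\|\alpha_{k-1}).$$

By (2) and (5), $F_1-F_0=\tau_k(\tilde\theta_k-\operatorname{logit}\pi_k)$. Write $\pi_k=p_k^0+\tau_k\mu$ with $\mu\in[0,1]$. The projection in (5) gives $F_0=F_1$ if $0<\mu<1$. It gives $F_1\le F_0$ if $\mu=0$, and $F_0\le F_1$ if $\mu=1$. In all cases,

$$\max\{F_0,F_1\}=\mathbb EF_U,$$

where $U\in\{0,1\}$ has mean $\mu$. This is the equalization condition familiar from channel capacity (Gallager, 1968).

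Apply Lemma 7 with $\tau=\tau_{k-1}$, $\tau'=\tau_k$ and $\rho=\rho_k$. We have $\rho\ge1-\tau'$ because the schedule is nondecreasing. By (3), $\eta=(1-\tau_k)h_k/h_{k-1}=\eta_k\le1$. Use the lemma twice, with $(U,a,q)$ replaced by

$$(U,\ p_{k-1}^0,\ \alpha_{k-1})\qquad\text{and}\qquad(1-U,\ 1-p_{k-1}^1,\ 1-\alpha_{k-1}).$$

The two left sides add up to $\mathbb E\,\mathrm{KL}(p_k^U\|\pi_k)$. The two expectations on the right add up to $\mathbb E\,\mathrm{KL}(p_{k-1}^U\|\alpha_{k-1})$. The factors $1-\mu$ and $\mu$ in the error terms add up to one. Therefore $\mathbb EF_U\le\tau_k(1-\eta_k)^2$. ∎

### Proof of Theorem 4

Multiplying all features by $2\sqrt\lambda$ turns an example with regularization $1/4$ into an equivalent one with regularization $\lambda$. So we take $\lambda=1/4$.

On $\mathbb R^n$ we use $\langle\mathbf a,\mathbf a'\rangle=\frac1n\sum_ia_ia_i'$ and the normalized norms $\|\mathbf a\|_p=(\frac1n\sum_i|a_i|^p)^{1/p}$. Number the features $0,\dots,k+1$ and denote their weights by $w_0,\dots,w_{k+1}$. The intercept is still $b$. A data set is specified by its labels $\mathbf y$ and its signed columns $\mathbf f_j=(y_ix_{ij})_i$, and the residual vector is

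$$\mathbf r(\mathbf w)=\mathbf 1-b\mathbf y-\sum_jw_j\mathbf f_j .$$

With $\boldsymbol\alpha=\sigma(\boldsymbol\theta+\gamma\mathbf r(\mathbf w))$ taken entrywise, $\mathbf w$ minimizes (1) if and only if

$$\langle\mathbf y,\boldsymbol\alpha\rangle=0,\qquad w_j=2\langle\mathbf f_j,\boldsymbol\alpha\rangle\quad\text{for all }j. \tag{8}$$

In particular, adding a column orthogonal to $\boldsymbol\alpha$ only pads the minimizer with a zero. We take half of the labels positive, so $\mathbf y\perp\mathbf 1$.

**Step 1: a supply of directions.** We will extend the list $\mathbf 1,\mathbf y$ by vectors $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_k\in[-1,1]^n$. Each new vector must be orthogonal to every entrywise product of three earlier members of the list, with repetitions allowed. Since $\mathbf 1$ is in the list, the members are then mutually orthogonal. Each new vector must also be orthogonal to at most $k$ further vectors, named in Step 2.

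These are at most $(k+2)^3+k\le n/6$ homogeneous linear conditions. We choose a vertex of the corresponding section of the cube. At most $n/6$ of its coordinates lie in $(-1,1)$, so $\|\boldsymbol\zeta_t\|_2^2\ge5/6$.

Let $\mathbf g$ be a linear combination of the list, and let $N$ be the sum of its squared coefficients. We claim the Khintchine-type bound

$$\|\mathbf g\|_1\ge\tfrac13\sqrt N. \tag{9}$$

Orthogonality gives $\frac56N\le\|\mathbf g\|_2^2\le N$. If $\mathbf g$ involves only members preceding $\boldsymbol\zeta$, then $\langle\mathbf g^3,\boldsymbol\zeta\rangle=0$. Using $4|x|^3|g_i|\le2x^2g_i^2+2x^4$, we obtain

$$\|\mathbf g+x\boldsymbol\zeta\|_4^4\le\|\mathbf g\|_4^4+8x^2\|\mathbf g\|_2^2+3x^4 .$$

Induction along the list gives $\|\mathbf g\|_4^4\le4N^2$. Hölder's inequality then gives $\|\mathbf g\|_1\ge\|\mathbf g\|_2^3/\|\mathbf g\|_4^2\ge\frac12(5/6)^{3/2}\sqrt N$, which proves (9).

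**Step 2: answering the queries.** For $0\le t\le k$ define

$$s_t=\sum_{j=1}^k2^{-|t-j|}\sqrt{\gamma_j},\qquad S=\sum_{t=0}^ks_t,\qquad a_t=\sqrt{S/s_t},\qquad\varepsilon=\frac1{36S^2}.$$

Then $\Gamma_k\le S\le3\Gamma_k$ and $\sum_ta_t^{-2}=1$. For $t\ge1$ we also have $\gamma_t\le s_t^2$ and $a_{t-1}^2\le2a_t^2$. Write $\mathbf z_t=a_t\boldsymbol\zeta_t$.

Choose $\boldsymbol\zeta_0$ as in Step 1, and set $\mathbf f_0=\mathbf 1-\varepsilon\mathbf z_0$ and $\boldsymbol\xi_0=\mathbf z_0$. Let $\boldsymbol\alpha_t$ denote the vector $\boldsymbol\alpha$ of the answer in round $t$. We maintain a vector $\boldsymbol\xi_t$ with three properties:

- (i) It is a combination of $\mathbf z_0,\dots,\mathbf z_t$ whose coefficients sum to one.
- (ii) It is orthogonal to $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_t$.
- (iii) It satisfies $\|\boldsymbol\xi_t\|_2\le2a_t$.

When query $t$ arrives, first solve it with the columns $\mathbf f_0,\dots,\mathbf f_{t-1}$ only. Call the result $(\mathbf w',\boldsymbol\alpha')$. Choose $\boldsymbol\zeta_t$ as in Step 1, orthogonal also to $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{t-1}$ and $\boldsymbol\alpha'$. Set

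$$\mathbf f_t=\frac{\mathbf z_t-\boldsymbol\xi_{t-1}}{2s_ta_t}.$$

Since $\mathbf z_t\perp\boldsymbol\xi_{t-1}$ and $\|\boldsymbol\xi_{t-1}\|_2^2\le8a_t^2$, we have $\|\mathbf f_t\|_2\le3/(2s_t)$. Now solve the query with $\mathbf f_0,\dots,\mathbf f_t$, obtaining $(\mathbf w,\boldsymbol\alpha_t)$. The answer is $\mathbf w$, padded with zeros, together with its residuals.

We next construct $\boldsymbol\xi_t$. Let $\mathbf u=\boldsymbol\alpha_t-\boldsymbol\alpha'$. From $0<\sigma'\le1/4$ and (8),

$$\frac4{\gamma_t}\|\mathbf u\|_2^2\le\langle\mathbf u,\mathbf r(\mathbf w)-\mathbf r(\mathbf w')\rangle=-\frac12\sum_{j<t}(w_j-w_j')^2-2\langle\mathbf f_t,\boldsymbol\alpha_t\rangle\langle\mathbf f_t,\mathbf u\rangle .$$

Hence $\|\mathbf u\|_2\le\frac12\gamma_t\|\mathbf f_t\|_2\,|\langle\mathbf f_t,\boldsymbol\alpha_t\rangle|$. Because $\mathbf z_t\perp\boldsymbol\alpha'$,

$$|\langle\mathbf z_t,\boldsymbol\alpha_t\rangle|\le a_t\|\mathbf u\|_2\le\tfrac38\,|\langle\mathbf z_t-\boldsymbol\xi_{t-1},\boldsymbol\alpha_t\rangle| .$$

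So there is a number $e$ with $|e|\le3/8$ and $\langle\mathbf z_t,\boldsymbol\alpha_t\rangle=e\,\langle\mathbf z_t-\boldsymbol\xi_{t-1},\boldsymbol\alpha_t\rangle$. Define

$$\boldsymbol\xi_t=e\,\boldsymbol\xi_{t-1}+(1-e)\mathbf z_t .$$

Properties (i) and (ii) hold by construction. Property (iii) follows from $8e^2+(1-e)^2\le193/64<4$. We also record that

$$\boldsymbol\xi_t=\boldsymbol\xi_{t-1}+\beta_t\mathbf f_t,\qquad\beta_t=2(1-e)s_ta_t,\qquad\beta_t^2\le8s_tS. \tag{10}$$

After the method outputs $\tilde{\mathbf w}$, choose $\omega\in\{\pm1\}$ with $\omega\tilde w_{k+1}\le0$, and set $\mathbf f_{k+1}=\omega\boldsymbol\xi_k/S$. Every column $\mathbf f_j$ with $j>t$ is orthogonal to $\boldsymbol\alpha_t$. By (8), all $k$ answers are exact for the completed data set.

**Step 3: the error of the output.** Consider the classifier with $b=0$, $w_0=1$, $w_t=-\varepsilon\beta_t$ for $1\le t\le k$, and $w_{k+1}=\omega\varepsilon S$. By (10) its residual vector is zero. Therefore

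$$O^*\le\frac14+\frac94\varepsilon^2S^2=\frac14+\frac\varepsilon{16}. \tag{11}$$

For an arbitrary $\mathbf w$, put $\chi(\mathbf w)=\omega w_{k+1}/S$. By (i),

$$\mathbf r(\mathbf w)=(1-w_0)\mathbf 1-b\mathbf y+\sum_{t=0}^k\kappa_t\mathbf z_t,\qquad\text{where }\sum_t\kappa_t=\varepsilon w_0-\chi(\mathbf w).$$

Let $N=(1-w_0)^2+b^2+\sum_t\kappa_t^2a_t^2$. By Cauchy–Schwarz and $\varepsilon\le1/36$,

$$|\varepsilon-\chi(\mathbf w)|=\Bigl|\varepsilon(1-w_0)+\sum_t\kappa_t\Bigr|\le\sqrt{1+\varepsilon^2}\,\sqrt N\le\tfrac43\sqrt N .$$

The mean residual is $1-w_0$, and $\max\{0,r\}=(r+|r|)/2$. Using (9),

$$O_{svm}(\mathbf w)\ge\frac{w_0^2}4+\frac{1-w_0}2+\frac12\|\mathbf r(\mathbf w)\|_1\ge\frac14+\frac18|\varepsilon-\chi(\mathbf w)|. \tag{12}$$

Since $\chi(\tilde{\mathbf w})\le0$, inequalities (11) and (12) give

$$O_{svm}(\tilde{\mathbf w})-O^*\ge\frac\varepsilon{16}\ge\frac1{5184\,\Gamma_k^2}.$$

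Applied to $\bar{\mathbf w}$, the same inequalities give $\chi(\bar{\mathbf w})\ge\varepsilon/2$. Hence $|\tilde w_{k+1}-\bar w_{k+1}|\ge\varepsilon S/2$, and

$$\lambda\|\tilde{\mathbf w}^u-\bar{\mathbf w}^u\|^2\ge\frac{\varepsilon^2S^2}{16}\ge\frac1{186624\,\Gamma_k^2}.\qquad∎$$

### Proof of Proposition 5

The first inequality holds because $O_{svm}(\mathbf w)-\lambda\|\mathbf w^u\|^2$ is convex and $\bar{\mathbf w}$ minimizes $O_{svm}$.

For the second, use the conventions of the preceding proof, with $\lambda=1/4$. Let $(y_i,\zeta_i)$ run through $\{\pm1\}^2$. Put $\varepsilon=1/(8T)$ and take

$$\mathbf f_0=\mathbf 1-\varepsilon\boldsymbol\zeta,\qquad\mathbf f_1=2\sqrt\varepsilon\,\boldsymbol\zeta.$$

The classifier $(b,w_0,w_1)=(0,1,\sqrt\varepsilon/2)$ has zero residuals. It satisfies the equations (8) with $\boldsymbol\alpha=(\frac12+\frac\varepsilon8)\mathbf 1+\frac18\boldsymbol\zeta\in[0,1]^4$. So its duality gap is zero and it solves the SVM.

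In the method of multipliers, $\operatorname{logit}\boldsymbol\alpha_t=\operatorname{logit}\boldsymbol\alpha_{t-1}+\gamma_t\mathbf r(\hat{\mathbf w}_t)$, starting from zero. The symmetry between the two labels and the uniqueness of each minimizer show by induction that every intercept is zero. Hence $\operatorname{logit}\boldsymbol\alpha_t$ is a multiple of $\mathbf 1$ plus $\nu_t\boldsymbol\zeta$, where $\nu_0=0$. If $(w_0,w_1)$ are the weights in round $t$, then

$$\nu_t+2\gamma_t\sqrt\varepsilon\,w_1=\nu_{t-1}+\gamma_t\varepsilon w_0 .$$

By (8), $0<w_0<2$. Also $w_1=4\sqrt\varepsilon\langle\boldsymbol\zeta,\boldsymbol\alpha_t\rangle$ has the sign of $\nu_t$, and $|w_1|\le\sqrt\varepsilon\,|\nu_t|$ because $\sigma'\le1/4$. Thus $|\nu_t|\le|\nu_{t-1}|+2\gamma_t\varepsilon$, and so $|\nu_t|\le1/4$ for all $t\le k$.

Each of the first $k$ solutions, and therefore each convex combination of them, has $w_1\le\sqrt\varepsilon/4$. It follows that $\lambda\|\mathbf w^u-\bar{\mathbf w}^u\|^2\ge\varepsilon/64=1/(512\,T)$. ∎
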